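\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\oo}{\mathfrak{o}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\nn}{\mathbf{n}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}
\title{Hyperbolic Transformers Learn at Exponentially Smaller Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hyperbolic Transformer replaces the additions in the residual stream by M\"obius additions on a Poincar\'e ball of curvature $-c$. We determine how much depth this saves in nonparametric regression from $t$ labelled tokens. For softmax Transformers whose weights have norm at most $B$, the least depth that attains the minimax rate over a H\"older class is
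\[
\Theta\Big(1+\min\Big\{\sqrt{\log_B t},\ \log_B\Big(1+\frac{\log t}{\sqrt c}\Big)\Big\}\Big),
\]
uniformly over $B\ge3$ and $c\ge0$. With bounded weights, the optimal depth is therefore $\Theta(\sqrt{\log t})$ for Euclidean Transformers and $\Theta(\log\log t)$ at every fixed negative curvature. It is constant exactly when $c$ is at least of order $\log^2t$. The lower bound holds at every width and for every polynomial rate. The upper bound is attained at constant width, by networks that can also be made strongly universally consistent.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} Transformer \cite{vaswani} can act as a statistical estimator: it reads labelled examples as tokens and predicts the label of a query. Two classical questions then apply. Is the estimator consistent under every distribution? Does it converge at the best possible rate when the regression function is smooth?

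Ghosh, Bose and Das \cite{gbd} studied consistency and rates for softmax Transformers as the number $t$ of tokens grows. They introduced the Hyperbolic Transformer (HyT) and reported that it outperforms its Euclidean counterpart in experiments. Their theory does not account for this, because it gives the same rate at every curvature. We ask whether curvature provably helps, and by how much. We place the sample in the prompt, so that the number of labelled tokens is the sample size. The answer depends on how quickly a network can magnify a small difference between two prompts, and there are two ways of doing so.

\subsubsection*{\textbf{Amplification by Attention}}
With bounded weights, $L$ blocks can bring the tokens to norm $R=e^{\Theta(L)}$. Attention among such tokens magnifies a perturbation by a power of $R$. Another $L$ blocks thus give a gain of $e^{\Theta(L^2)}$.

\subsubsection*{\textbf{Amplification by Curvature}}
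A hyperbolic circle of large radius $R$ has length $e^{\Theta(\sqrt cR)}$. A token that travels out to radius $R$ and returns at a slightly different angle misses the origin by about that angle times this length. The gain is doubly exponential in $L$.

\medskip
We show that a gain polynomial in $t$ is both necessary and sufficient for learning at a polynomial rate. Sufficiency takes most of the work. Both amplifiers are nonlinear, M\"obius addition distorts all coordinates at once, and the prediction has to be accurate to a power of $1/t$.

\subsubsection*{\textbf{Our Contributions}}
\begin{itemize}
\item We determine the optimal depth for minimax regression, up to constant factors, jointly in the sample size, the weight bound and the curvature (Theorem~\ref{thm:main}).
\item This gives an exponential depth separation between hyperbolic and Euclidean Transformers with bounded weights. It holds against Euclidean networks of any width, and it assumes no hierarchy in the data.
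\item We show that the rate-optimal networks can be made strongly universally consistent, and that least squares pretraining attains the same rate (Corollary~\ref{cor:erm}).
\end{itemize}

\section{Related Works}
\subsection*{\textbf{Consistency and Rates of Transformers}}
Universal consistency and minimax regression rates go back to Stone \cite{stone77,stone82}; see also \cite{gyor}. The argument of \cite{gbd} combines the approximation theorem of Yun et al.\ \cite{yun} with capacity estimates modelled on \cite{lin}. It concerns weights fitted to the sample, which is a different estimator from ours. We take the architecture from \cite{gbd} and use none of its results.

For samples given in the prompt, Nagler \cite{nagler} identified lack of localization as an obstacle to consistency. Kim et al.\ \cite{kim} and Shen et al.\ \cite{shen} obtained optimal or nearly optimal rates with polynomially many parameters. The closest result to ours is that of Ching et al.\ \cite{ching}. They attain the H\"older minimax rate by implementing local polynomial regression with $O(\log t)$ linear attention blocks and weights of size $O(t^2)$, and they describe a softmax version with $O(\log^2t)$ layers. Anato et al.\ \cite{anato} use ten softmax blocks, polynomial width and weights of order $t^6$ to obtain nearly optimal, spatially adaptive rates in one dimension. We do not address adaptivity. In the Euclidean case our theorem gives constant depth and width when $B$ is a power of $t$, and depth $O(\sqrt{\log t})$ when $B$ is constant, with a matching lower bound.

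\subsection*{\textbf{Hyperbolic Networks}}
M\"obius layers were introduced by Ganea et al.\ \cite{ganea}. The best known advantages of hyperbolic space concern embeddings of trees \cite{sarkar,sala,kratsios}. Klein et al.\ \cite{klein} observed that hyperbolic reinforcement learning agents can beat much deeper Euclidean ones, and the survey \cite{alvarado} discusses when curvature survives the composition of layers. We know of no earlier matching depth bounds that separate the two geometries on a statistical problem.

\subsection*{\textbf{Techniques}}
Several of our tools are standard. The dependence of the Lipschitz constant of attention on the token norm is studied in \cite{lipatt,castin}. Two-point lower bounds under transport perturbations appear in \cite{chao}. Obtaining products from finite differences of a smooth nonlinearity is classical \cite{pinkus}, and softmax is linearized for this purpose in \cite{giannou}. Our averaging programs are in the spirit of \cite{rasp}, and uniform attention is used for broadcasting and averaging in \cite{anato,seo}. What we add is a simulation of these programs at the optimal depth in every curvature.

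\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm, $\log$ for the natural logarithm, and $\pi_M$ for truncation to $[-M,M]$.

\vspace{5pt}\noindent\textbf{Poincar\'e Ball Model}
For $c>0$, the ball $\{p\in\rr^D:c|p|^2<1\}$ carries the operations
\[
p\oplus_cq=\frac{(1+2c\langle p,q\rangle+c|q|^2)p+(1-c|p|^2)q}{1+2c\langle p,q\rangle+c^2|p|^2|q|^2},
\qquad \exp_0^c(u)=\frac{\tanh(\sqrt c|u|)}{\sqrt c|u|}\,u .
\]
Let $\log_0^c$ be the inverse of $\exp_0^c$. We work in tangent coordinates and put
\[
u\boxplus v:=\log_0^c\big(\exp_0^cu\oplus_c\exp_0^cv\big),\qquad \kappa:=2\sqrt c .
\]
For $c=0$ we put $u\boxplus v=u+v$. Removable singularities are filled in by continuity.

\vspace{5pt}\noindent\textbf{Proper Velocity Coordinates}
For $c>0$ let $S(u)=\sinh(\kappa|u|)\,u/|u|$ and $\gamma_U=\sqrt{1+|U|^2}$. If $U=S(u)$ and $V=S(v)$, then
\begin{equation}\label{eq:pv}
S(u\boxplus v)=V+\Big(\gamma_V+\frac{\langle U,V\rangle}{1+\gamma_U}\Big)U .
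\end{equation}
This is Ungar's proper velocity addition \cite{ungar}. To check it, rescale to $c=1$ and let $p=\exp_0^1u$, $q=\exp_0^1v$. Then substitute $U=2p/(1-|p|^2)$, $p=U/(1+\gamma_U)$ and
$1-|p\oplus_1q|^2=(1-|p|^2)(1-|q|^2)/(1+2\langle p,q\rangle+|p|^2|q|^2)$.

\begin{lemma}\label{lem:geo}
The following hold for all $c\ge0$.
\begin{enumerate}
\item[(a)] $u\boxplus(\beta u)=(1+\beta)u$ for $\beta\in\rr$, and $|u\boxplus v|\le|u|+|v|$.
\item[(b)] On $|u|,|v|\le\varrho$, the map $\boxplus$ is $3e^{3\kappa\varrho}$-Lipschitz in each argument.
\item[(c)] $u\boxplus v=\lambda u+\mu v$, where $\lambda,\mu$ are fixed smooth functions of $(\kappa u,\kappa v)$ that depend only on the Gram matrix of this pair. At $v=0$ we have $\lambda=1$ and $\mu=\kappa|u|/\sinh(\kappa|u|)$. At $u=0$ we have $\lambda=\kappa|v|\coth(\kappa|v|)$ and $\mu=1$.
\item[(d)] Let $c>0$, $\kappa u=a\nn$ and $\kappa v=-b\nn'$, where $a,b\ge0$ and $\nn,\nn'$ are unit vectors. With $\Delta=\nn-\nn'$,
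\begin{equation}\label{eq:return}
S(u\boxplus v)=\sinh(b)\,\Delta+\big[\sinh(a-b)+\sinh^2(a/2)\sinh(b)\,|\Delta|^2\big]\nn .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The case $c=0$ is immediate, so let $c>0$. For collinear vectors, \eqref{eq:pv} is the addition formula for $\sinh$. In general it gives $\gamma_{S(u\boxplus v)}=\gamma_U\gamma_V+\langle U,V\rangle\le\cosh(\kappa|u|+\kappa|v|)$. This proves (a).

For (b), let $H=\cosh(\kappa\varrho)$. The map $S$ is $\kappa H$-Lipschitz on the ball, and $S^{-1}$ is $1/\kappa$-Lipschitz everywhere. The map $U\mapsto U/(1+\gamma_U)$ is $\frac12$-Lipschitz and bounded by $1$. Hence the right side of \eqref{eq:pv} is $3H^2$-Lipschitz in each of $U$ and $V$.

Part (c) follows from \eqref{eq:pv}, because $\sinh|w|/|w|$ and $\arsinh|w|/|w|$ are smooth in $w$. For (d), substitute $U=\sinh(a)\nn$, $V=-\sinh(b)\nn'$ and $\langle\nn,\nn'\rangle=1-|\Delta|^2/2$ in \eqref{eq:pv}.
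\end{proof}

\section{Architecture}
A \emph{prompt} is a sequence $Z=(Z_0,\dots,Z_t)$. It consists of a query $Z_0=(x,0)$ and examples $Z_i=(X_i,Y_i)$, with $x,X_i\in[0,1]^d$ and $Y_i\in\rr$. Data on a Poincar\'e ball are represented by their tangent coordinates.

We write the HyT of \cite{gbd} in the same coordinates. Token $i$ has a state $u_i\in\rr^D$. It starts at $(U_eZ_i)\boxplus E_i$, where $U_e$ is an embedding matrix and $E_i$ is a positional vector. A block applies HypAttn and then HypFF:
\begin{align*}
u_i&\leftarrow u_i\boxplus\sum_{j=1}^hU_f^j\,
\frac{\sum_{i'=0}^t\exp\big(\langle U_k^ju_{i'},U_q^ju_i\rangle\big)\,U_v^ju_{i'}}{\sum_{i'=0}^t\exp\big(\langle U_k^ju_{i'},U_q^ju_i\rangle\big)},\\
u_i&\leftarrow\big(u_i\boxplus U_2\relu(U_1u_i+l_1)\big)\boxplus l_2 .
\end{align*}
There are $h$ heads of size $s$, and the hidden layer has size $r$. We call the right operand of $\boxplus$ the \emph{increment}. The output $F(Z)$ is a designated coordinate of the final $u_0$. For $c=0$ this is the usual softmax Transformer without normalization layers, as in \cite{yun}.

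\begin{definition}
For $L\ge1$ and $B\ge3$, the class $\TT_c(L,B)$ consists of the networks with at most $L$ blocks and at most $B$ heads per block, in which every matrix has operator norm at most $B$ and every $E_i,l_1,l_2$ has norm at most $B$. The sizes $D,s,r$ are unrestricted.
\end{definition}

A layer with zero weights is the identity. Since $u=\relu(u)-\relu(-u)$, a HypFF layer with $r=2D$ can have as its increment any linear map of norm at most $B$. By Lemma~\ref{lem:geo}(a), the \emph{dilation} $u\mapsto\beta u$ with $\beta>0$ is therefore computed exactly by $O(1+\log_B(1+\beta))$ blocks.

\section{Theoretical Analyses}
Let the examples be drawn independently from a distribution $\rho$ with $\ee Y^2<\infty$, and let $x$ be an independent draw from its marginal $\rho_X$. The regression function is $f_\rho(x)=\ee[Y\mid X=x]$, and the expected excess risk of $F$ is
\[
\RR_\rho(F):=\ee\,\big(F(Z)-f_\rho(x)\big)^2 .
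\]

\begin{definition}
A sequence $(F_t)$ is \emph{strongly universally consistent} if $\int(F_t(Z)-f_\rho(x))^2\,d\rho_X(x)\to0$ almost surely, for every $\rho$ on $[0,1]^d\times\rr$ with $\ee Y^2<\infty$.
\end{definition}

For $\alpha>0$ put $\underline\alpha=\lceil\alpha\rceil-1$. Let $\PP_\alpha$ consist of the $\rho$ for which $|Y|\le1$, $\rho_X$ has a density with values in $[1/2,2]$, and $f_\rho$ is in the unit H\"older ball. The last condition means that its partial derivatives of orders $0,\dots,\underline\alpha$ are bounded by $1$, and that those of order $\underline\alpha$ are $(\alpha-\underline\alpha)$-H\"older with constant $1$. The minimax risk over $\PP_\alpha$ has order $t^{-2\alpha/(2\alpha+d)}$ \cite{stone82}. Define
\[
\ell=\ell(t,B,c):=1+\min\Big\{\sqrt{\log_Bt},\ \log_B\Big(1+\frac{\log t}{\sqrt c}\Big)\Big\},
\]
where the second entry is infinite if $c=0$.

\begin{theorem}\label{thm:main}
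Fix $d\ge1$ and $\alpha,\theta>0$. There are constants $C,D,t_0$, depending only on $d,\alpha,\theta$, such that the following hold for all $t\ge t_0$, $B\ge3$ and $c\ge0$.
\begin{enumerate}
\item If $F\in\TT_c(L,B)$ and $\sup_{\rho\in\PP_\alpha}\RR_\rho(F)\le t^{-\theta}$, then $L\ge\ell/C$.
\item For each truncation level $M\in[1,\log t]$ there is a network $F_t\in\TT_c(L,B)$, with embedding dimension $D$ and $(h,s,r)=(3,2,2D)$, such that
\[
L\le C(\ell+\log_BM),\qquad\sup_{\rho\in\PP_\alpha}\RR_\rho(F_t)\le Ct^{-2\alpha/(2\alpha+d)} .
\]
\item If $M=M_t\to\infty$, these networks are strongly universally consistent, for arbitrary sequences $B=B_t$ and $c=c_t$.
\end{enumerate}
\end{theorem}

\begin{rem}[\textbf{The regimes}]
Taking $M=1$ shows that the optimal depth for the minimax rate is $\Theta(\ell)$. If $c$ is bounded, then $\log_B\log t=O(\ell)$, so universal consistency costs only a constant factor in depth. Some special cases follow.
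\begin{center}
\begin{tabular}{lll}
\toprule
Held bounded & Curvature & Necessary and sufficient\\
\midrule
weights & $c=0$ & depth of order $\sqrt{\log t}$\\
weights & fixed $c>0$ & depth of order $\log\log t$\\
depth & $c=0$ & $B=t^{\Omega(1)}$\\
depth & fixed $c>0$ & $B=(\log t)^{\Omega(1)}$\\
depth and weights & free & $c=\Omega(\log^2t)$\\
\bottomrule
\end{tabular}
\end{center}
For fixed $B$ and $0<c\le1$, curvature lowers the order of the depth exactly when $\log(1/c)=o(\sqrt{\log t})$.
\end{rem}

We first prove the lower bound. We then construct an estimator from a bounded number of elementary operations, and finally simulate those operations by a HyT. The constant $C$ may change from line to line.

\subsection{\textbf{Sensitivity Estimates and the Risk of Stable Estimators}}
We measure the distance between two sequences of tokens by the largest distance between corresponding tokens.

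\begin{lemma}\label{lem:lip}
On prompts with $|Y_i|\le1$, every $F\in\TT_c(L,B)$ is $\Lambda$-Lipschitz, where
\[
\log\Lambda= C\big(L^2\log B+\sqrt c\,B^{15L}\big)
\]
and $C$ depends only on $d$.
\end{lemma}
\begin{proof}
The initial states have norm at most $\sqrt{d+1}\,B^2$. If all states have norm at most $\varrho'\ge1$, every increment has norm at most $B^3\varrho'$. By Lemma~\ref{lem:geo}(a), each of the $3L$ updates multiplies the bound by at most $B^4$. So all states and increments have norm at most $\varrho=\sqrt{d+1}\,B^{12L+2}$.

If the states move by $\delta$, each attention score moves by at most $2B^2\varrho\delta$. The softmax weights then move by at most $4B^2\varrho\delta$ in $\ell^1$ norm. Summing over the heads, the attention increment moves by at most $B^3(1+4B^2\varrho^2)\delta\le5B^5\varrho^2\delta$. The other increments satisfy the same bound. By Lemma~\ref{lem:geo}(b), the embedding and each update are $18B^5\varrho^2e^{3\kappa\varrho}$-Lipschitz. The logarithm of the Lipschitz constant of $F$ is thus at most
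\begin{equation}\label{eq:lip}
(3L+1)\big(\log(18B^5\varrho^2)+3\kappa\varrho\big),
\end{equation}
which gives the claim.
\end{proof}

H\"older functions can be very smooth, so a bound on the sensitivity to the query is not enough. The next lemma uses the sensitivity to the examples.

\begin{lemma}\label{lem:couple}
For each $\Lambda\ge1$ there are $\rho_+,\rho_-\in\PP_\alpha$ such that, for every $t$, every $\Lambda$-Lipschitz function $F$ of the prompt satisfies
$\frac12\big(\RR_{\rho_+}(F)+\RR_{\rho_-}(F)\big)\ge\Lambda^{-2\alpha}/C$.
\end{lemma}
\begin{proof}
Let $n=\lceil\Lambda\rceil$, $a=n^{-\alpha}/C$ and $f(x)=a\sin(2\pi nx_1)$. For large $C$ we have $a\le1/2$, and $f$ is in the unit H\"older ball. Under $\rho_\pm$, let $X$ be uniform and let $Y\in\{-1,1\}$ have conditional mean $\pm f(X)$.

Under both laws $Y$ is a fair sign. Given $Y=y$, the coordinates of $X$ are independent, and all but the first are uniform. The first has distribution function $\xi\mapsto\xi\pm yG(\xi)$, where
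\[
G(\xi)=\int_0^\xi a\sin(2\pi nw)\,dw\in[0,a/(\pi n)] .
\]
Couple the two laws by using the same label, the same remaining coordinates, and the same quantile of the first coordinate. The covariates then differ by at most $2a/(\pi n)$. Do this independently for all examples, and use a common query. The two outputs of $F$ differ by at most $2a/\pi$, while the regression functions are at $L^2$ distance $\sqrt2\,a$. The triangle inequality gives
$\RR_{\rho_+}(F)^{1/2}+\RR_{\rho_-}(F)^{1/2}\ge(\sqrt2-2/\pi)a\ge a/2$.
\end{proof}

\subsection{\textbf{A Consistent and Optimal Averaging Program}}
\begin{definition}
A \emph{register} is a vector $z\in\rr^{t+1}$, with one entry per token. An \emph{averaging program of size $N$} starts with the coordinates of the prompt and the register $p_i=i/t$. It executes at most $N$ instructions. Each creates a new register from earlier ones $z,z'$ in one of three ways:
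\begin{enumerate}
\item[(P1)] $\beta_0+\beta_1z_i+\beta_2z_i'$, or its $\relu$, with coefficients $|\beta_j|\le t^N$;
\item[(P2)] the constant register $(t+1)^{-1}\sum_iz_i$;
\item[(P3)] $z_i^2$.
\end{enumerate}
The last register must be constant across tokens. Its value $y(Z)$ is the output.
\end{definition}

Products, maxima and minima take a bounded number of instructions. The register $\chi_i=\relu(1-tp_i)$ is the indicator of the query. Using it, a program can broadcast $x$ and can sum over the examples alone.

Quotients and square roots are obtained by counting positions. Let $H(\xi)=\relu(\xi)-\relu(\xi-1)$, and let $z,z'$ be constant registers. Then
\begin{equation}\label{eq:count}
\begin{aligned}
\Big|\frac1{t+1}\sum_iH\big(t^2(z-p_iz')\big)-\frac z{z'}\Big|&\le\frac2t&&\text{if }0\le z\le z'\text{ and }z'\ge1/t,\\
\Big|\frac1{t+1}\sum_iH\big(t^2(z-p_i^2)\big)-\sqrt z\Big|&\le\frac2t&&\text{if }0\le z\le1 .
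\end{aligned}
\end{equation}
Indeed, if $q$ denotes the target value, the summand lies in $[0,1]$, equals $1$ when $p_i\le q-1/t$, and equals $0$ when $p_i\ge q$.

The next lemma combines two classical estimators.

\begin{lemma}\label{lem:stat}
For large $t$ and $M\in[1,\log t]$, there is an averaging program of size $N(d,\alpha)$ whose output satisfies $|y_t|\le M$ and $\sup_{\rho\in\PP_\alpha}\RR_\rho(y_t)\le Ct^{-2\alpha/(2\alpha+d)}$. If $M=M_t\to\infty$, then $(y_t)$ is strongly universally consistent.
\end{lemma}
\begin{proof}
Sums in this proof run over $1\le i\le t$. Let $K(w)=\relu(1-\|w\|_1)$, $b_0=t^{-1/(8d)}$ and $b_1=t^{-1/(2\alpha+d)}$. With $K_i=K((X_i-x)/b_0)$ and $\bar K=t^{-1}\sum K_i$, define the kernel estimate
\[
\hat f_0(x)=\frac{t^{-1}\sum K_i\,\pi_MY_i}{\max\{\bar K,t^{-1/4}\}} .
\]
Let $\phi$ list the monomials of degree at most $\underline\alpha$, starting with $1$. With $\xi_i=(X_i-x)/b_1$, define the local polynomial estimate by
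\[
\Gamma=\frac{\sum K(\xi_i)\phi(\xi_i)\phi(\xi_i)^\top}{tb_1^d},\qquad
g=\frac{\sum K(\xi_i)\phi(\xi_i)\pi_MY_i}{tb_1^d},\qquad
\hat f_1(x)=\frac{(\operatorname{adj}(\Gamma)g)_1}{\max\{\det\Gamma,1/t\}} .
\]
Let $\hat f$ be the point nearest to $\pi_M\hat f_1$ in the interval $[\hat f_0-1/\log t,\ \hat f_0+1/\log t]$. Then $|\hat f|\le M$.

A program of bounded size computes both numerators and both denominators exactly. For a fraction $A/A'$ with $A'\ge1/t$, we have $\pi_M(A/A')=M(2z/z'-1)$, where $z'=2MA'$ and $z=\min\{\relu(A+MA'),z'\}$. By \eqref{eq:count} and a final truncation, some program of bounded size has $|y_t|\le M$ and $|y_t-\hat f|\le CM/t$. It remains to analyse $\hat f$.

\emph{Rate.} Let $\rho\in\PP_\alpha$ and fix $x$. For $b_1\le1/2$, one orthant of the cube $x+b_1[-1,1]^d$ lies in $[0,1]^d$. A nonzero polynomial does not vanish on an open set, so $I/C\preceq\ee\Gamma\preceq CI$, uniformly in $x$ and $\rho$. By Bernstein's inequality, $\Gamma$ satisfies such bounds outside an event of probability $C\exp(-tb_1^d/C)$ that depends only on the covariates. When it does, $\hat f_1=\sum w_iY_i$ with
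\[
w_i=\frac{K(\xi_i)(\Gamma^{-1}\phi(\xi_i))_1}{tb_1^d},\qquad\sum|w_i|\le C,\qquad\max_i|w_i|\le\frac C{tb_1^d}.
\]
These weights reproduce the value at $x$ of every polynomial of degree at most $\underline\alpha$. The conditional bias is therefore $O(b_1^\alpha)$ by Taylor's theorem, and the conditional variance is $O(1/(tb_1^d))$.

Similarly $\ee\bar K\ge t^{-1/8}/C$. By Hoeffding's inequality, $|\bar K-\ee\bar K|$ and $|t^{-1}\sum K_i(Y_i-f_\rho(X_i))|$ are at most $t^{-1/4}$, outside an event of probability $C\exp(-\sqrt t/C)$. In that case
\[
|\hat f_0(x)-f_\rho(x)|\le C\big(b_0^{\min\{\alpha,1\}}+t^{-1/8}\big)\le1/\log t,
\]
and hence $|\hat f(x)-f_\rho(x)|\le|\hat f_1(x)-f_\rho(x)|$. The exceptional events contribute $O(1/t)$ to the risk. This proves the rate.

\emph{Consistency.} Let $\ee Y^2<\infty$, and let $\|\cdot\|$ be the norm of $L^2(\rho_X)$. Since $|\hat f-\hat f_0|\le1/\log t$, it suffices to treat $\hat f_0$. Write $\tilde f[Y]=\sum K_iY_i/\sum K_i$, with $0/0=0$. We use \cite[Theorem 5.1]{gyor}. It states that $\ee\|\tilde f[Y]-\ee[Y\mid X=\cdot\,]\|^2\to0$ for every square integrable response, provided that $b_0\to0$, $tb_0^d\to\infty$, and $K$ lies between positive multiples of the indicators of two balls about $0$. These conditions hold here.

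We have $\hat f_0=\vartheta\tilde f[\pi_MY]$, where $\vartheta=\min\{1,t^{1/4}\bar K\}$. For $M\ge M_0$, it follows that
\[
|\hat f_0-f_\rho|\le\tilde f[\relu(|Y|-M_0)]+|\tilde f[Y]-f_\rho|+(1-\vartheta)|f_\rho| .
\]
By the cited theorem, the first two terms vanish in mean square when $t\to\infty$ and then $M_0\to\infty$. For the third, divide the cube into $O(t^{1/8})$ cells of $\ell^1$ diameter at most $b_0/2$. The cells of mass below $4t^{-1/4}$ have total mass $O(t^{-1/8})$. On the other cells $\ee\bar K\ge2t^{-1/4}$, so $\vartheta<1$ has probability at most $e^{-2\sqrt t}$. As $f_\rho\in L^2(\rho_X)$, we conclude that $\ee\|\hat f_0-f_\rho\|\to0$.

Replacing one example changes $\hat f_0$ by at most $3Mt^{-3/4}$, uniformly in $x$. By McDiarmid's inequality, $\|\hat f_0-f_\rho\|$ exceeds its mean by $\delta$ with probability at most $\exp(-2\delta^2\sqrt t/(9M^2))$. This is summable in $t$, and the Borel--Cantelli lemma finishes the proof.
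\end{proof}

\subsection{\textbf{Simulating Averaging Programs at Optimal Depth}}
\begin{theorem}\label{thm:sim}
For every $d,N$ there are $C,D,t_0$ with the following property. Let $t\ge t_0$, $B\ge3$, $c\ge0$ and $M\in[1,\log t]$. Suppose an averaging program of size $N$ satisfies $|y(Z)|\le M$ on all prompts. Then some $F\in\TT_c(C(\ell+\log_BM),B)$, with embedding dimension $D$ and $(h,s,r)=(3,2,2D)$, satisfies
\[
|F(Z)-y(Z)|\le t^{-1/2}\qquad\text{whenever }\max_i|Y_i|\le t .
\]
\end{theorem}

We store the registers at a very small scale $\epsilon$, where M\"obius addition is almost linear. Each instruction produces its result at a still smaller scale, and an amplifier restores it to scale $\epsilon$. A separate argument brings the output to full size.

\vspace{5pt}\noindent\textbf{Conventions}
We may assume $B\le t$, because the network built for $B=t$ has bounded depth. Put
\[
m=\big\lceil\sqrt{\log_Bt}\,\big\rceil,\qquad R=B^m,\qquad\tau=t+\kappa,\qquad\epsilon=\tau^{-k},
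\]
where $k$ is a large constant. Then $m\le1+\sqrt{\log t}$, $e^{\sqrt{\log t}}\le R\le t^2$ and $R^m\ge t$.

A quantity is \emph{tame} if it is bounded by $\tau^C$. It is \emph{negligible}, written $\oo$, if it is bounded by $\epsilon\tau^C$. The exponent $C$ may depend on $d$ and $N$, \emph{but not on $k$}. These bounds must hold for $t\ge t_0(d,N,k)$, uniformly in $B,c,M$, the prompt and the token. For example, $R$, $\kappa$, $\log(1/\epsilon)$ and all registers are tame. Only a bounded number of exponents will occur. We fix $k$ larger than all of them, so that every negligible quantity is at most $1/t$. Constants in depth bounds may depend on $k$.

There are two cases.
\begin{itemize}
\item \emph{Nearly flat case: $\kappa R\le1$.} Here $\log t/\sqrt c\ge R$, so $m\le\ell$. We reserve two coordinates, called the \emph{carrier plane}. In this plane we put $\omega_i=(\cos\frac{2\pi i}{t+1},\sin\frac{2\pi i}{t+1})$ and $\bar u_i=R\omega_i$. Let $\mu_0=\kappa R/\sinh(\kappa R)\in[1/2,1]$.
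\item \emph{Curved case: $\kappa R>1$.} Here $1/\kappa$ is tame. We put $\bar u_i=0$ and $\mu_0=1$. We have
\begin{equation}\label{eq:depth}
\log_B(1+\log\tau/\kappa)\le\log_B(2+\log t/\kappa)=O(\ell).
\end{equation}
To see the last bound, compare with each entry in the definition of $\ell$. For the first entry use $1/\kappa<R$ and $\log_B\log t\le1+\log(\log_Bt)=O(m)$.
\end{itemize}

The states are \emph{standard} if $u_i=\bar u_i+\oo$ for all $i$. A coordinate \emph{stores} a register $z$ if its value at token $i$ is $\epsilon(z_i+\oo)$. A coordinate is \emph{fresh} if neither the embedding nor any increment has used it. By Lemma~\ref{lem:geo}(c), fresh coordinates are exactly zero. The same lemma shows that, for standard states and a negligible increment $v$,
\begin{equation}\label{eq:write}
u_i\boxplus v=(1+\oo)u_i+(\mu_0+\oo)v ,
\end{equation}
where both errors are scalars.

For points $x_0,\dots,x_t$ in $\rr$ or $\rr^2$ of norm at most $3$, define
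\[
\Phi_x(q)=\frac{\sum_ix_ie^{\langle x_i,q\rangle}}{\sum_ie^{\langle x_i,q\rangle}} .
\]
This is the output of a head with keys and values $x_i$ and query $q$. Its derivatives are cumulants of the points under the weights $e^{\langle x_i,q\rangle}$. In particular, its first derivative is their covariance, and its derivatives up to order four are bounded by an absolute constant.

\vspace{5pt}\noindent\textbf{Excursions}
In the curved case we use the following operation. Its parameters are a fresh coordinate vector $e$, a tame radius $T>0$, a number $\beta\in\{1,2\}$, and a diagonal matrix $W$ with entries in $[0,1]$ and $We=0$. Starting from a standard state $u$, apply the increment $e$, dilate by $T/\kappa$, and apply the linear increment $-\beta(I-W)$. This takes $O(1+\log_B(1+T/\kappa))$ blocks.

Since $u\perp e$, formula \eqref{eq:pv} gives $S(u\boxplus e)=\sinh(\kappa)(e+\xi)$, where
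\begin{equation}\label{eq:xi}
\xi=\coth(\kappa)S(u)=(1+\oo)\,\kappa\coth(\kappa)\,u
\end{equation}
is negligible. Let $\nu=|e+\xi|$. Concavity gives $\kappa\le\arsinh(\nu\sinh\kappa)\le\nu\kappa$. Hence $u\boxplus e=\vartheta(e+\xi)$ with $\vartheta\in[1/\nu,1]$.

Put $w=W\xi$ and $\nu'=|e+\xi-w|$, so that $|\nu-\nu'|\le|\xi||w|$. The last step of the excursion is described by \eqref{eq:return}, with
\[
a=T\vartheta\nu,\qquad b=\beta T\vartheta\nu',\qquad\nn=(e+\xi)/\nu,\qquad\nn'=(e+\xi-w)/\nu' .
\]
Thus, with scalar errors,
\begin{equation}\label{eq:exc}
a=T+\oo,\qquad b=\beta T+\oo,\qquad\Delta=(1+\oo)w+\oo\,|w|\,(e+\xi).
\end{equation}

\begin{lemma}[Amplifying small signals]\label{lem:amp}
Suppose the states are standard and $1\le G\le\epsilon^{-5}$. Let $q_i$ be the value at token $i$ of one coordinate outside the carrier plane, and suppose $Gq_i$ is negligible. Then $O(\ell)$ blocks multiply this coordinate by $G(1+\oo)$ and every other used coordinate by $1+\oo$. They use at most one fresh coordinate, and the states remain standard.
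\end{lemma}
\begin{proof}
\emph{Curved case.} Let $A$ be diagonal, with entry $G$ at the given coordinate, $0$ at a fresh coordinate $e$, and $1$ elsewhere. Make an excursion with $\beta=1$, $\sinh T=G$ and $W=\tanh(\kappa)A/G$. As $T=O(k\log\tau)$, its depth is $O(\ell)$ by \eqref{eq:depth}.

By \eqref{eq:xi}, $Gw=(1+\oo)\kappa Au$, which is negligible. By \eqref{eq:exc}, $\sinh b=(1+\oo)G$ and $\sinh(a-b)=\oo$, while $\sinh^2(a/2)\sinh(b)|\Delta|^2=O(G^2|w|^2)=\oo$. So the right side of \eqref{eq:return} is $(1+\oo)\kappa Au+\oo\,(e+\xi)$. On negligible vectors, $S^{-1}$ is multiplication by $(1+\oo)/\kappa$. The new state is therefore
\[
(1+\oo)Au+\oo\,u+\oo\,e ,
\]
with scalar errors. This is the claim.

\emph{Nearly flat case.} Let $Rx_i$ be the first carrier coordinate of token $i$. The numbers $x_i$ have variance $\frac12+\oo$. Take two heads with keys $x_i$ and values $Rx_i$, and with queries $q_i$ and $0$. For any $\gamma\in[0,1]$, they provide the increment
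\[
\gamma R\big(\Phi_x(q_i)-\Phi_x(0)\big)=\gamma R\,\big(\tfrac12+\oo\big)\,q_i
\]
in the given coordinate. By \eqref{eq:write}, this multiplies $q_i$ by $(1+\mu_0\gamma R/2)(1+\oo)$. Every factor in $[1,R/4]$ is available. As $R^m\ge t$ and $\tau\le t+1$, we can write $G$ as a product of $O(km)$ such factors, using one block for each.

We check that the errors remain negligible over these stages. Let $\eta$ be a negligible bound on the initial values of all $|u_i-\bar u_i|$ and $G|q_i|$. While the accumulated relative error is at most $1$, the amplified coordinate is at most $2\eta$, and the increment $v$ satisfies $\kappa|v|=O(\eta)$. The coefficient $\lambda$ in Lemma~\ref{lem:geo}(c) is then $1+O(\eta)$. So at stage $n$ the variance is $\frac12+O(n\eta)$ and $\mu=\mu_0+O(n\eta)$. That stage has relative error $O(n\eta)$. By induction the total is $O(k^2m^2\eta)$, which is negligible.
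\end{proof}

\begin{lemma}[Running the program]\label{lem:run}
With a bounded number of coordinates and $O(\ell)$ blocks, one reaches standard states in which every register of the program is stored.
\end{lemma}
\begin{proof}
Let $J$ include $\rr^{d+1}$ into the state space, and let $e_p$ be a further coordinate vector. In the curved case take $U_e=\epsilon J$ and $E_i=\epsilon p_ie_p$. In the nearly flat case take
\[
U_e=\frac{\epsilon}{R\,\kappa\coth\kappa}J,\qquad E_i=\omega_i+\frac\epsilon Rp_ie_p,
\]
and dilate by $R$, which takes $O(m)$ blocks. By Lemma~\ref{lem:geo}(c), the states are standard and store the initial registers.

We add the computation of $\chi$ as the first instruction. For each instruction we put an increment in a fresh coordinate and then apply Lemma~\ref{lem:amp} to that coordinate. By \eqref{eq:write}, the coordinate receives $\mu_0(1+\oo)$ times the increment. Stored registers remain stored throughout. Write $\epsilon\tilde z_i$ for the stored value of $z_i$, so that $\tilde z_i=z_i+\oo$.

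For (P1), let $G_0=2t^N$. A HypFF layer provides $G_0^{-1}\epsilon(\beta_0+\beta_1\tilde z_i+\beta_2\tilde z_i')$, or its $\relu$, within the weight bound. Amplify by $G_0/\mu_0$. The new register is stored, since the coefficients are tame.

For (P2), a head with zero query provides the average of the $\epsilon\tilde z_i$. Amplify by $1/\mu_0$.

For (P3), take three heads with keys and values $\epsilon\tilde\chi_i$. Their queries are $\epsilon\tilde z_i$, $-\epsilon\tilde z_i$ and $0$, and their output weights are $1$, $1$ and $-2$. With $q=\epsilon^2\tilde z_i$, the increment is
\[
\epsilon\big[\Phi_{\tilde\chi}(q)+\Phi_{\tilde\chi}(-q)-2\Phi_{\tilde\chi}(0)\big]=\epsilon q^2\big(\Phi_{\tilde\chi}''(0)+O(q^2)\big).
\]
Here $\Phi_{\tilde\chi}''(0)$ is the third central moment of $\tilde\chi$. It equals $\mu_3+\oo$, where $\mu_3=t(t-1)/(t+1)^3$. Since $1/\mu_3$ is tame, the increment is $\epsilon^5\mu_3\tilde z_i^2(1+\oo)$. Amplify by $1/(\mu_0\mu_3\epsilon^4)$, which lies in $[1,\epsilon^{-5}]$. The result stores $z^2$.

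Each instruction uses $O(\ell)$ blocks and at most two fresh coordinates.
\end{proof}

Neither amplifier is accurately linear when its output has order one. We get around this by symmetry. A map that commutes with rotations and reflections acts on each circle about the origin as multiplication by a scalar. We therefore encode the output as a point of a circle.

\begin{lemma}[Amplifying a unit vector]\label{lem:out}
Suppose the states are standard. Suppose also that two coordinates outside the carrier plane, called the signal plane, hold $\epsilon(\zeta+O(1/t))$ at every token, where $\zeta\in\rr^2$ is a unit vector depending on the prompt. Then after $O(\ell)$ further blocks they hold $\sigma(\zeta+O(t^{-3/4}))$, where $\sigma\ge1/C$ does not depend on the prompt.
\end{lemma}
\begin{proof}
\emph{Curved case.} Let $P$ be the projection onto the signal plane, and write $Pu=\epsilon\tilde\zeta$. Make an excursion with
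\[
\beta=2,\qquad T=\kappa+2\log(1/\epsilon),\qquad W=\frac{2\exp(-T)\tanh\kappa}{\kappa\epsilon}P .
\]
The entries of $W$ are at most $2\epsilon$, and the depth is $O(\ell)$ by \eqref{eq:depth}. By \eqref{eq:xi} and \eqref{eq:exc}, $\Delta=2\exp(-T)(\tilde\zeta+\oo)$. Since $\exp(-T)$ is negligible, the three terms of \eqref{eq:return} sum to
\[
\exp(T)\Big(\tilde\zeta-\tfrac12e+\tfrac12|\tilde\zeta|^2e+\oo\Big)=\exp(T)\big(\zeta+O(1/t)\big).
\]
Applying $S^{-1}$ gives $\sigma(\zeta+O(1/t))$, with $\sigma=\arsinh(\exp T)/\kappa\ge1$.

\emph{Nearly flat case.} Identify both the carrier plane and the signal plane with $\rr^2$. Say that the states have \emph{type} $(\varrho,\sigma,\delta)$ if every token has carrier part $Rx_i$ and signal part $\sigma y_i$ with
\[
|x_i-\varrho\,\omega_i|\le\delta,\qquad|y_i-\zeta|\le\delta,
\]
and its remaining part has norm at most $\delta$. The numbers $\varrho,\sigma,\delta$ must not depend on the prompt. The initial type is $(1,\epsilon,C/t)$.

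Assume $\varrho\in[1/2,2]$, $\sigma\le1$ and $1/t\le\delta\le t^{-3/4}$. Let $\gamma=\min\{1,1/(R\sigma)\}$. Two heads of size two provide the increment
\[
v_i=\gamma R\big(\Phi_x(\sigma y_i)-\Phi_x(0)\big)
\]
in the signal plane. Let $\Phi_\circ$ be the analogue of $\Phi_x$ for the uniform measure on the circle of radius $\varrho$. By symmetry, $\Phi_\circ(0)=0$ and $\Phi_\circ(\sigma\zeta)=\psi\sigma\zeta$, where $\psi$ depends only on $\varrho$ and $\sigma$. The number $\psi$ is an average of variances under bounded exponential weights. Hence $\psi_0\le\psi\le4$ for an absolute constant $\psi_0\in(0,1]$.

Comparing Riemann sums with integrals, the derivatives of $\Phi_x$ and $\Phi_\circ$ differ by $O(\delta)$ on $|q|\le2$. Integrating along the segment from $0$ to $\sigma y_i$ gives
\[
v_i=\gamma R\sigma\big(\psi\zeta+O(\delta)\big).
\]
Now compare $(u_i,v_i)$ with the ideal pair, whose state has carrier part $R\varrho\omega_i$ and signal part $\sigma\zeta$, and whose increment is $\gamma R\sigma\psi\zeta$. After multiplication by $\kappa\le1/R$, the two pairs are bounded and differ by $O(\delta)$. The two planes are orthogonal, so the Gram matrix of the ideal pair depends on neither $i$ nor $\zeta$.

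By Lemma~\ref{lem:geo}(c), the coefficients of $u_i\boxplus v_i$ are thus within $O(\delta)$ of numbers $\lambda,\mu$ that depend on neither the token nor the prompt. Since $\gamma R\sigma\le1$, the same lemma gives $\lambda=1+O(1/R)$ and $\mu\ge2/\sinh2-O(1/R)\ge1/2$. The new states have type
\[
(\lambda\varrho,\ \sigma',\ C\delta),\qquad\sigma'=\sigma(\lambda+\mu\gamma R\psi)\ge\tfrac12\psi_0\min\{R\sigma,1\}.
\]
Repeat until $\sigma\ge\psi_0/2$. This takes $O(km)$ stages. Since $km/R\to0$, the number $\varrho$ stays in $[1/2,2]$. Since $m\le1+\sqrt{\log t}$, the error stays below $C^{O(km)}/t\le t^{-3/4}$. So the assumptions hold at every stage.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Let $\zeta=\big(y/M,\sqrt{1-y^2/M^2}\big)$. By \eqref{eq:count}, a bounded number of extra instructions computes $\zeta$ to within $O(1/t)$. Apply Lemma~\ref{lem:run} to the extended program, then apply Lemma~\ref{lem:out}, and finally dilate by $M/\sigma\le CM$. The first signal coordinate of the query is now $y+O(Mt^{-3/4})$, which is within $t^{-1/2}$ of $y$ for large $t$. The depth is $O(\ell+\log_BM)$. Each block uses at most three heads of size at most two, and at most $2D$ hidden units.
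\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
For part 1, Lemmas~\ref{lem:lip} and~\ref{lem:couple} give $\Lambda^{-2\alpha}\le Ct^{-\theta}$. For large $t$ this implies
\[
\log t\le C\big(L^2\log B+\sqrt c\,B^{15L}\big).
\]
So either $\sqrt{\log_Bt}\le CL$, or $c>0$ and $\log t/\sqrt c\le CB^{15L}$. Since $L\ge1$ and $B\ge3$, both alternatives give $\ell\le CL$.

For part 2, apply Theorem~\ref{thm:sim} to the program of Lemma~\ref{lem:stat}. On $\PP_\alpha$ the resulting network satisfies $\RR_\rho(F_t)\le2\RR_\rho(y_t)+2/t$.

For part 3, note that $\sum_i\mathbb P(|Y_i|>i)<\infty$. Almost surely, then, $\max_{i\le t}|Y_i|\le t$ for all large $t$. For those $t$ we have $|F_t-y_t|\le t^{-1/2}$ at every query, and the claim follows from Lemma~\ref{lem:stat}. \qed

\subsection{\textbf{Consequences for Trained Networks}}
The lower bound holds for all weights in $\TT_c(L,B)$, however they are trained. It also holds on average over the two tasks of Lemma~\ref{lem:couple}. In the other direction, least squares attains the upper bound.

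\begin{corollary}\label{cor:erm}
Fix $B\ge3$ and $c\ge0$, and let $t$ be large. Take the sizes, depth and positional vectors of Theorem~\ref{thm:main} with $M=1$. Let all other weights vary within the bound $B$, and truncate the output to $[-1,1]$. Let $\hat F$ minimize the squared error on $n\ge2$ independent prompts with labelled queries, whose tasks are drawn from any distribution $\Pi$ on $\PP_\alpha$. Then, for a constant $C=C(d,\alpha,B,c)$,
\[
\ee\int\RR_\rho(\hat F)\,d\Pi(\rho)\le C\Big(t^{-2\alpha/(2\alpha+d)}+\frac{(\log t)^C\log n}{n}\Big).
\]
\end{corollary}
\begin{proof}
Let $F^*(Z)=\ee[f_\rho(x)\mid Z]$. This is the regression function of the pretraining problem. The average risk of any $F$ equals that of $F^*$ plus $\|F-F^*\|^2$, where the norm is that of $L^2$ under the law of $Z$. Suppose labels and functions are bounded by $1$, and the class has a $1/n$-net of size $\mathcal N$ in the supremum norm. The standard oracle inequality, a consequence of \cite[Theorem 11.4]{gyor}, then gives
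\[
\ee\|\hat F-F^*\|^2\le2\inf_F\|F-F^*\|^2+C(1+\log\mathcal N)/n .
\]
There are $O(L)$ free parameters. Let $\varrho,\Lambda$ be as in Lemma~\ref{lem:lip} and its proof. Changing the parameters by $\delta$ changes each increment, at fixed states, by at most $(B\varrho)^C\delta$. It therefore changes the output by at most $\Lambda^C\delta$. Hence $\log\mathcal N\le CL(\log\Lambda+\log n)$. For fixed $B$ and $c$, the bound $L=O(\ell)$ gives $\log\Lambda\le(\log t)^C$. Part 2 of Theorem~\ref{thm:main} bounds both the infimum and the risk of $F^*$.
\end{proof}

\begin{rem}[\textbf{Separation at equal depth}]
Fix $B$ and $c>0$. A HyT of depth $O(\log\log t)$ attains the minimax rate. By Lemmas~\ref{lem:lip} and~\ref{lem:couple}, every Euclidean Transformer of that depth, with the same weight bound and any width, has worst-case risk at least $\exp(-O((\log\log t)^2))$. This decays more slowly than every power of $1/t$.
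\end{rem}

\begin{rem}[\textbf{The role of the boundary}]
Fix $B$ and $c$, and suppose that all states and increments stay within a fixed distance of the origin. Then \eqref{eq:lip} is $O(L)$, and a polynomial rate requires depth $\Omega(\log t)$. The saving in depth therefore requires states or increments that approach the boundary of the Poincar\'e ball.
\end{rem}

\section{Conclusion and Future Works}
\subsection*{\textbf{Conclusion}}
The depth at which a norm-bounded Transformer becomes a minimax optimal regression estimator is $\Theta(\ell(t,B,c))$. With bounded weights, any fixed negative curvature lowers it from $\sqrt{\log t}$ to $\log\log t$, and extra width cannot close the gap. The advantage comes from the M\"obius residual connection alone, and it is present for ordinary smooth regression on a cube.

\subsection*{\textbf{Future Works}}
Our results are asymptotic, and we report no experiments. The constructions use exact arithmetic, bidirectional attention, and weights that depend on $t$ and $\alpha$, some of which are very small. We do not show that gradient descent finds them. The lower bound does not cover layer normalization without a stabilizing constant, which is not Lipschitz. It remains to determine the optimal depth under a limit on precision, and to test whether trained hyperbolic networks use the amplification mechanism found here.

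\end{document}
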